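# APPROXIMATING QUADRATIC BILEVEL VARIATIONAL INEQUALITIES IS AT LEAST AS HARD AS SOLVING SIMPLE STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a point near the solution of a bilevel variational inequality whose upper mapping is strongly monotone and whose lower mapping is quadratic and monotone on the unit cube. Fix $\theta<1/2$. Coming within distance $\theta$ of the solution in the maximum norm, or merely of the lower solution set, is at least as hard as deciding the feasibility of linear programs whose coefficients are given by straight-line programs. It is therefore at least as hard as PosSLP, mean payoff games and simple stochastic games. Conversely, an oracle of accuracy $\theta$ for the one-level problem solves quadratic bilevel problems to accuracy $\epsilon$, in time polynomial in the input length, the condition number of the upper mapping and $\log(1/\epsilon)$. One step of the proof reduces simple stochastic games to deterministic mean payoff games with binary weights, so these two classes of games are polynomial-time equivalent.

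*2020 Mathematics Subject Classification.* 65K15, 90C33, 90C60, 91A15.

*Key words and phrases.* Bilevel variational inequalities, monotonicity, strong approximation, PosSLP, stochastic games, mean payoff games.

## 1. INTRODUCTION

Let $C\subset\mathbb R^N$ be nonempty, closed and convex, and let $F,G:C\to\mathbb R^N$. Put
$$\mathrm{Sol}(G,C)=\{y^*\in C\mid \langle G(y^*),y-y^*\rangle\ge0\ \ \forall y\in C\}.$$
The *bilevel variational inequality* (BVI) is the problem
$$\text{find } x^*\in \mathrm{Sol}(G,C)\ \text{ with }\ \langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in \mathrm{Sol}(G,C).$$
The choice $F=0$ gives an ordinary variational inequality, and $F(x)=x-a$ gives the projection of $a$ onto $\mathrm{Sol}(G,C)$. Gradients of convex functions give bilevel convex minimization.

Anh [5] studied (BVI), in a Hilbert space, under four assumptions:

- $(A_1)$ on $C$, the mapping $G$ is monotone and $F$ is $\beta$-strongly monotone;
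- $(A_2)$ $F$ has Lipschitz constant $L_1$ on $C$;
- $(A_3)$ $G$ has Lipschitz constant $L_2$ on $C$;
- $(A_4)$ (BVI) has a solution.

The algorithm of [5] has two loops. Its inner extragradient loop is meant to deliver a point $h^k$ within a prescribed distance of a projection onto $\mathrm{Sol}(G,C)$, and no bound on the length of this loop is given. Both this step and the goal of strong convergence concern the *distance* to an exact solution. We ask what a small distance costs when the mappings are written down explicitly and every algorithm is allowed.

A small *residual* is cheap. For monotone Lipschitz problems on a cube, cutting plane methods reach a gap of $\epsilon$ in time polynomial in the dimension and $\log(1/\epsilon)$ [4, 18]. Convex polynomials can be minimized over polyhedra, up to a small error in value, in polynomial time [20]. Rates for gaps and residuals of bilevel problems are proved in [10, 13]. When $G$ is affine and monotone, distance is cheap too, because $\mathrm{Sol}(G,C)$ has a polyhedral description that can be computed by convex quadratic programming [12, 17].

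Earlier negative results concern other settings. The obstruction in [22] applies to zero-respecting first-order methods, and the hardness theorem of [9] allows nonconvex lower levels. Etessami and Yannakakis [14] proved that approximating a three-player Nash equilibrium in distance is hard for PosSLP, the sign problem for arithmetic circuits [3]; that problem is not monotone. The closest results for convex problems reduce PosSLP (Tarasov and Vyalyi [21]) and simple stochastic games (Bodirsky, Loho and Skomra [8]) to *exact semidefinite* feasibility.

We show that both kinds of hardness are already present for *constant accuracy*, *quadratic* mappings and the *unit cube*, under $(A_1)$–$(A_4)$. With the problems defined in Section 2, and with $\le$ denoting polynomial-time reduction, we prove
$$\mathrm{SSG}\ \le\ \mathrm{MPG}\ \le\ \mathrm{SucLP}\ \le\ \mathrm{NEAR}_\theta\ \equiv\ \mathrm{BIL}\qquad(0<\theta<1/2).$$
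The second reduction is known [2, 19]. The other links are as follows.

- Theorem 3.5 encodes a linear program with circuit coefficients in one coordinate of $\mathrm{Sol}(G,C)$. The conclusion does not depend on $F$. Degree two and accuracy $1/2$ are the borderline values: affine problems are tractable, and the centre of the cube always has error at most $1/2$.
- Theorem 3.7 removes the chance moves from a simple stochastic game. This is a converse to the reduction of Zwick and Paterson [23], and we know of no earlier proof of it.
- Theorem 3.11 shows that a well-conditioned quadratic upper level and high accuracy add no further difficulty.

These are reductions, not unconditional lower bounds. We do not prove NP-hardness, or a reduction from $\mathrm{NEAR}_\theta$ back to SucLP.

## 2. PRELIMINARIES

We use the Turing model, with rational numbers in binary. We write $\|\cdot\|$ for the Euclidean norm, $Pr_S$ for the projection onto $S$, $t_+=\max\{t,0\}$, and $\mathbf 1$ for the vector of ones.

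**Definition 2.1.** A *quadratic instance* is a pair $(G,C)$, where $C=[0,1]^N$, the components of $G$ are rational polynomials of degree at most two, and $G$ is monotone on $C$.

(i) For a fixed rational $\theta\in(0,1/2)$, the problem $\mathrm{NEAR}_\theta$ asks, given a quadratic instance, for a rational $x$ with $\|x-y\|_\infty\le\theta$ for some $y\in\mathrm{Sol}(G,C)$.

(ii) In the problem BIL we are also given a rational polynomial mapping $F$ of degree at most two, rational constants $\beta,L_1>0$ as in $(A_1)$ and $(A_2)$, and a rational $\epsilon\in(0,1)$. The ratio $L_1/\beta$ is counted in unary. The task is to find a rational $x$ with $\|x-x^*\|\le\epsilon$.

For a quadratic instance, $\mathrm{Sol}(G,C)$ is nonempty, compact and convex. So $(A_3)$ and $(A_4)$ hold automatically, and $x^*$ is unique. As in $(A_1)$, monotonicity is required only on $C$.

Other rational boxes may replace the cube. If $z\mapsto l+Dz$ maps the cube onto the box, with $D$ positive diagonal, we pass to the monotone mapping $DG(l+Dz)$. Solutions correspond, and coordinates with range $[0,1]$ are unchanged.

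**Definition 2.2.** A *straight-line program* of length $m$ defines integers by $v_0=1$ and $v_l=v_i\circ v_j$ for $l=1,\dots,m$, where $i,j<l$ and $\circ\in\{+,-,\times\}$.

(i) PosSLP asks whether $v_m>0$.

(ii) SucLP asks whether a system $Ax\le b$ is solvable, each entry of $A$ and $b$ being specified as one of the $v_l$.

By induction, $|v_l|\le2^{2^l}$. PosSLP is the special case $0\cdot x\le v_m-1$ of SucLP.

**Definition 2.3.** A *mean payoff game* is played on a finite directed graph with integer edge weights and no dead ends. Each vertex belongs to Max or to Min, and its owner chooses the next edge. Max receives the long-run average weight. The problem MPG asks whether the value is nonnegative at every vertex.

By [1, 15], the answer is yes exactly when there is a real vector $z$ such that $z_i\le\max_j(w_{ij}+z_j)$ at each vertex of Max, and $z_i\le w_{ij}+z_j$ for each edge leaving a vertex of Min. This is a *max-atom system*, that is, a finite set of inequalities
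$$z_i\le\max\{w_1+z_{j_1},\dots,w_d+z_{j_d}\}\tag{2.1}$$
with integer weights.

Conversely, every max-atom system gives a game. Each variable becomes a vertex of Min with a loop of weight $0$. Each inequality (2.1) becomes a vertex of Max, entered from $i$ with weight $0$ and left towards $j_1,\dots,j_d$ with weights $w_1,\dots,w_d$. The system of this game is solvable exactly when the given system is. We therefore identify MPG with the solvability of max-atom systems.

**Definition 2.4.** A *simple stochastic game* has vertices $1,\dots,n$ and two sinks with payoffs $0$ and $1$. Each vertex has two successors and is of type max, min or average. At an average vertex a fair coin selects the successor. A *choice* fixes one successor at each max and min vertex. The game is *stopping* if, under every choice, a sink can be reached from every vertex.

For $z\in\mathbb R^n$, extended to the sinks by their payoffs, let $T(z)_i$ be the maximum, minimum or average of $z$ over the successors of $i$, according to the type of $i$. The value vector $\mathrm{val}\in[0,1]^n$ of a stopping game is the unique fixed point of $T$, and general games reduce to stopping games in polynomial time [11]. The problem SSG asks whether $\mathrm{val}_1\ge r$, for a given stopping game and rational $r$.

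We need two constructions. A *penalty function* is a linear function plus a finite sum $\sum_i\varphi_i(z)_+$, where the $\varphi_i$ are convex polynomials of degree at most two and all coefficients are rational. Given such $\varphi_1,\dots,\varphi_p$ and a mapping $G_0$ on a box $X$, put
$$\widehat G(z,\mu)=\Big(G_0(z)+\sum_{i=1}^p\mu_i\nabla\varphi_i(z),\ -\varphi_1(z),\dots,-\varphi_p(z)\Big),\qquad \widehat C=X\times[0,1]^p.\tag{2.2}$$
For $t\in[0,1]$ and $u=(u_0,\dots,u_\ell)\in[0,1]^{\ell+1}$, put
$$\pi(t,u)=2^\ell(t-u_0)_++\sum_{j=1}^\ell2^{\ell-j}(u_{j-1}^2-u_j)_+.\tag{2.3}$$

The following algorithm for BIL uses inexact projections onto $\mathrm{Sol}(G,C)$, as in [5], but obtains them from an oracle for $\mathrm{NEAR}_\theta$.

**Algorithm 2.5.** *Initialization.* Fix a rational $\delta\in(0,\frac12-\theta)$. Set $k=0$, $x^0=0$ and
$$\kappa=\frac{L_1}{\beta},\qquad\lambda=\frac{\beta}{L_1^2},\qquad\eta=\frac{\epsilon}{12\kappa^2N},\qquad J=\lceil2\kappa^2\rceil\,\lceil\log_2(2N/\epsilon)\rceil.$$

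*Step 1.* Compute $a=x^k-\lambda F(x^k)$.

*Step 2.* For each $i=1,\dots,N$, start from $[\alpha,\alpha']=[0,1]$ and repeat the following while $\alpha'-\alpha>\eta$.

- Put $\rho=(\alpha+\alpha')/2$ and $f(x,s)=\|x-a\|^2+\eta^2(x_i-\rho-\eta s)^2$.
- Apply Lemma 3.10 to $f$, $\delta$ and the mapping $(x,s)\mapsto(G(x),0)$ on $C\times[0,1]$. Give the resulting instance to the oracle.
- If the coordinate $s$ of the answer is at least $1/2$, set $\alpha=\rho$. Otherwise set $\alpha'=\rho$.

When this loop ends, put $x_i^{k+1}=\alpha$.

*Step 3.* Replace $k$ by $k+1$. Output $x^J$ if $k=J$, and otherwise return to Step 1.

**Remark 2.6.** The accuracy requested from the oracle never changes. Each call settles one comparison in a bisection.

## 3. COMPLEXITY RESULTS

We first establish the properties of (2.2) and (2.3).

**Lemma 3.1.** *Let $G_0$ have degree at most two and be monotone on $X$. Then $\widehat G$ has degree at most two and is monotone on $\widehat C$. If $(\bar z,\bar\mu)\in\mathrm{Sol}(\widehat G,\widehat C)$, then $\bar z$ minimizes*
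$$\langle G_0(\bar z),z\rangle+\sum_i\varphi_i(z)_+\tag{3.1}$$
*over $z\in X$.*

*Proof.* The degree bound is clear. Put $D_i(z',z)=\varphi_i(z')-\varphi_i(z)-\langle\nabla\varphi_i(z),z'-z\rangle\ge0$. Expanding gives
$$\begin{aligned}&\langle\widehat G(z,\mu)-\widehat G(z',\mu'),(z,\mu)-(z',\mu')\rangle\\&\qquad=\langle G_0(z)-G_0(z'),z-z'\rangle+\sum_i\big(\mu_iD_i(z',z)+\mu_i'D_i(z,z')\big)\ge0.\end{aligned}$$
At a solution, the inequality in $\mu$ gives $\bar\mu_i\varphi_i(\bar z)=\varphi_i(\bar z)_+$. The inequality in $z$ says that $\bar z$ minimizes the convex function $\langle G_0(\bar z),z\rangle+\sum_i\bar\mu_i\varphi_i(z)$ on $X$. This function is at most (3.1), with equality at $\bar z$. $\square$

**Lemma 3.2.** *Let $M=2^\ell$. For $t\in[0,1]$ and $u\in[0,1]^{\ell+1}$,*
$$u_\ell+\pi(t,u)\ge t^M.$$
*The vector $u(t)=(t,t^2,t^4,\dots,t^M)$ satisfies $\pi(t,u(t))=0$ and gives equality.*

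*Proof.* Squaring is increasing and $2$-Lipschitz on $[0,1]$. Hence
$$(t^{2^j}-u_j)_+\le2\,(t^{2^{j-1}}-u_{j-1})_++(u_{j-1}^2-u_j)_+.$$
Induction gives $(t^M-u_\ell)_+\le\pi(t,u)$. The last assertion is immediate. $\square$

The next lemma is the usual perturbation argument of linear programming.

**Lemma 3.3.** *From an instance $Ax\le b$ of SucLP one can compute, in polynomial time, a straight-line program and a matrix $B$ with entries among its values, such that the following holds. Let $m$ be the length of the new program and $n$ the number of columns of $B$.*

(i) *If $Ax\le b$ is unsolvable, then the strict system $By<0$ is unsolvable.*

(ii) *If $Ax\le b$ is solvable, then $By\le-\mathbf 1$ for some $y$ with $\|y\|\le2^{2^{m+2n}}$.*

*Proof.* Consider a solvable system $Ez\le e$, or $Ez=e$, $z\ge0$. Suppose that its entries are integers of modulus at most $2^{2^m}$ and that $\operatorname{rank}E\le r$. By Cramer's rule it has a solution with at most $r$ nonzero coordinates, each a quotient of integer determinants of order at most $r$. This solution satisfies
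$$\|z\|_1\le r\cdot r!\cdot2^{r2^m}\le2^{2^{m+2r}}.\tag{3.2}$$

Let $A$ have $n_0$ columns, let the given program have length $m_0$, and put $R=2^{2^{m_0+2n_0+2}}$. Take for $By<0$ the system
$$RAx-(Rb+\mathbf 1)x_0<0,\qquad-x_0<0$$
in $y=(x,x_0)$. Repeated squaring produces $R$, so the entries of $B$ have a program of polynomial length.

Suppose that $Ax\le b$ is unsolvable. Farkas' lemma and (3.2) give $w\ge0$ with $w^TA=0$, $w^Tb=-1$ and $\|w\|_1\le R$. A solution of $By<0$ would satisfy $(R-\|w\|_1)x_0<0$ and $x_0>0$, which is impossible.

If $Ax\le b$, then $y=(x,1)$ satisfies $By\le-\mathbf 1$. Applying (3.2) to this system proves (ii). $\square$

We now make the entries of $B$, up to a common factor, coordinates of a sharp minimizer. The evaluation of circuits by convex constraints goes back to [21].

**Lemma 3.4.** *Let $B$ have rows $B_1,\dots,B_p\in\mathbb Z^n$, given by a straight-line program of length $m$, and put $\tau=2^{-2^m}/n$. One can compute in polynomial time a penalty function $P$ on a box $[-1,1]^K$ for which some $\bar c$ in the box satisfies*
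$$P(c)-P(\bar c)\ge\|c-\bar c\|_1\qquad\forall c\in[-1,1]^K.$$
*Moreover, $c$ has specified disjoint groups of coordinates $a_i\in\mathbb R^n$ and $d_i\in\mathbb R$, $i=1,\dots,p$, with $\bar a_i=\tau B_i$ and $\bar d_i=\|\bar a_i\|^2$.*

*Proof.* We generate numbers $\bar c_j=g_j(\bar c_1,\dots,\bar c_{j-1})\in[-1,1]$. Each $g_j$ has one of the forms
$$\tfrac12,\qquad c_i\pm c_{i'},\qquad c_i/n,\qquad\big(\tfrac12(c_i\pm c_{i'})\big)^2,$$
or is a sum of squares of distinct coordinates. A product of two numbers in $[-1,1]$ takes three such steps, because $xy=(\frac{x+y}2)^2-(\frac{x-y}2)^2$.

Put $t_l=2^{-2^l}$. For $l=0,\dots,m$ we generate the list $t_lv_0,\dots,t_lv_l$, which lies in $[-1,1]$. The first list is $1/2$. For $i<l$ we use $t_lv_i=(t_{l-1}v_0)(t_{l-1}v_i)$. The last entry $t_lv_l$ is either $(t_{l-1}v_i)(t_{l-1}v_j)$ or $t_lv_i\pm t_lv_j$. Finally we divide entries of the last list by $n$, using a new coordinate for each entry of each $\bar a_i$, and we form $\bar d_i=\|\bar a_i\|^2\le1$. The total number of steps is $K=O(m^2+pn)$.

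Every $g_j$ is convex, of degree at most two, and $2$-Lipschitz on the box for $\|\cdot\|_1$. Define
$$P(c)=\sum_{j=1}^K5^{K-j}\big(c_j+2(g_j(c)-c_j)_+\big).$$
Write $e_j=|c_j-\bar c_j|$. The $j$-th bracket equals $g_j(c)+|c_j-g_j(c)|$, and its value at $\bar c$ is $\bar c_j$. The difference is at least
$$e_j-2|g_j(c)-g_j(\bar c)|\ge e_j-4\sum_{i<j}e_i.$$
After summing with the weights $5^{K-j}$, the coefficient of $e_i$ is $5^{K-i}-4\sum_{j>i}5^{K-j}=1$. $\square$

The constraint $\langle a_i,y\rangle<0$ is not convex in $(a_i,y)$. We replace it by the ball constraint $\|a_i+y\|^2<d_i$, which is convex in all its variables. At $\bar c$, the boundaries of these balls pass through the origin, and the open balls meet exactly when $By<0$ is solvable. Repeated squaring then magnifies their tiny overlap, in the spirit of the amplification in [14].

**Theorem 3.5.** *Given an instance $Ax\le b$ of SucLP and an integer $r\ge2$, one can compute, in time polynomial in $r$ and the input length, a quadratic instance $(G,C)$ with a distinguished coordinate $s$ such that:*

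(i) *if $Ax\le b$ is unsolvable, then $s\le2^{-r}$ at every point of $\mathrm{Sol}(G,C)$;*

(ii) *if $Ax\le b$ is solvable, then $s\ge1-2^{-r}$ at every point of $\mathrm{Sol}(G,C)$.*

*Consequently, SucLP reduces to $\mathrm{NEAR}_\theta$ for every rational $\theta\in(0,1/2)$.*

*Proof.* Take $B,m,n$ from Lemma 3.3 and $P,\tau$ from Lemma 3.4. Put
$$\delta=2^{-r},\qquad\ell=m+2n+2+r,\qquad M=2^\ell.$$
Let $X$ be the box of points $(c,y,s,u,u')$ with $c\in[-1,1]^K$, $y\in[-1,1]^n$, $s\in[0,1]$ and $u,u'\in[0,1]^{\ell+1}$. Define $\Phi=5P+\Psi$, where
$$\Psi=\sum_{i=1}^p\big(\|a_i+y\|^2-d_i+u_\ell\big)_++\pi(s,u)+u'_\ell+\pi\big(\delta(1-s),u'\big).$$
Then $\Phi$ is a penalty function of polynomial length. Let $G_0$ be the constant gradient of its linear part, form (2.2), and rescale the box to a cube. By Lemma 3.1 this gives a quadratic instance, and each of its solutions yields a minimizer of $\Phi$ on $X$ with the same coordinate $s$. It remains to prove (i) and (ii) for these minimizers.

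Each coordinate of $c$ occurs in at most one term of $\Psi$, with Lipschitz constant at most $4$. Hence, for fixed values of the other variables,
$$\Phi(c,\cdot)-\Phi(\bar c,\cdot)\ge5\|c-\bar c\|_1-4\|c-\bar c\|_1.$$
So every minimizer has $c=\bar c$, and its other coordinates minimize $\Psi(\bar c,\cdot)$. All terms of $\Psi$ are nonnegative, and
$$\|\bar a_i+y\|^2-\bar d_i=2\tau\langle B_i,y\rangle+\|y\|^2.\tag{3.3}$$

Suppose that $Ax\le b$ is unsolvable. By Lemma 3.3(i), for every $y$ the quantity (3.3) is nonnegative for some $i$. Lemma 3.2 gives
$$\Psi\ge u_\ell+\pi(s,u)\ge s^M.$$
At $y=0$, $s=0$, $u=0$, $u'=u(\delta)$ we have $\Psi=\delta^M$. Thus every minimizer has $s\le\delta$.

Suppose that $Ax\le b$ is solvable. Put $R=2^{2^{m+2n}}$ and take $y^0$ with $By^0\le-\mathbf 1$ and $\|y^0\|\le R$. The point $\hat y=\tau y^0/R^2$ lies in $[-1,1]^n$. At $\hat y$, each quantity (3.3) is at most $-\gamma$, where $\gamma=\tau^2/R^2$. Moreover
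$$\log_2(1/\gamma)=2\big(2^m+\log_2n+2^{m+2n}\big)\le2^{m+2n+2}=\delta M,$$
so $(1-\delta)^M\le2^{-\delta M}\le\gamma$. At the point
$$y=\hat y,\qquad s=1-\delta,\qquad u=u(1-\delta),\qquad u'=u(\delta^2)$$
the sum over $i$ therefore vanishes, and $\Psi=\delta^{2M}$. On the other hand, Lemma 3.2 gives $\Psi\ge(\delta(1-s))^M$ everywhere. Thus every minimizer has $1-s\le\delta$.

Finally, choose $r$ with $\theta+2^{-r}<1/2$. The coordinate $s$ of any answer to $\mathrm{NEAR}_\theta$ is then below $1/2$ in case (i) and above $1/2$ in case (ii). $\square$

We turn to games. The next lemma computes an average, with exponentially small error, using only maxima, minima and the addition of constants. It was suggested by the folding construction of Ben-Tal and Nemirovski [7]; see also [16].

**Lemma 3.6.** *Let $|x_0-y_0|\le1$, and for $l=1,\dots,k$ put*
$$x_l=\max\{x_{l-1},y_{l-1}\}-2^{-l-1},\qquad y_l=\min\{x_{l-1},y_{l-1}\}+2^{-l-1}.\tag{3.4}$$
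*Then*
$$\frac{x_0+y_0}2\le\max\{x_k,y_k\}\le\frac{x_0+y_0}2+2^{-k-1}.$$

*Proof.* We have
$$x_l+y_l=x_{l-1}+y_{l-1},\qquad x_l-y_l=|x_{l-1}-y_{l-1}|-2^{-l}.$$
So the sum is constant, and $|x_l-y_l|\le2^{-l}$ by induction. Now use $\max\{x_k,y_k\}=\frac12(x_k+y_k)+\frac12|x_k-y_k|$. $\square$

**Theorem 3.7.** *There is a polynomial-time many-one reduction from SSG to MPG.*

*Proof.* Consider a stopping game with $n$ vertices and a threshold $r$ with denominator $q$. We begin with two standard estimates.

A choice turns $T$ into an affine mapping $z\mapsto Qz+b$, where $Q$ is substochastic and $2Q$, $2b$ are integral. From every vertex, a sink is reached within $n$ steps with probability at least $2^{-n}$. Hence $Q^n\mathbf 1\le(1-2^{-n})\mathbf 1$, and $(I-Q)^{-1}=\sum_{t\ge0}Q^t$ is nonnegative with row sums at most $n2^n$.

For a choice attaining the maxima and minima in $T(\mathrm{val})$, we have $2(I-Q)\mathrm{val}=2b$. The rows of the integer matrix $2(I-Q)$ have norm at most $4$, so its determinant has modulus at most $4^n$. Thus $\mathrm{val}_1$ has denominator at most $4^n$, and
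$$\mathrm{val}_1<r\ \Longrightarrow\ \mathrm{val}_1\le r-\frac1{q4^n}.\tag{3.5}$$

Next, for $\xi\ge0$,
$$z\le T(z)+\xi\mathbf 1\ \Longrightarrow\ z\le\mathrm{val}+n2^n\xi\mathbf 1.\tag{3.6}$$
To see this, choose at each max vertex a successor with the larger $z$, and at each min vertex a successor with the smaller $\mathrm{val}$. Then $T(z)\le Qz+b$ and $\mathrm{val}\ge Q\,\mathrm{val}+b$. So $(I-Q)(z-\mathrm{val})\le\xi\mathbf 1$, and we multiply by $(I-Q)^{-1}$.

Let $k$ be the least integer with $2^k>qn8^n$. Introduce variables $z_1,\dots,z_n$, and variables $z_o,z_{o'}$ for the sinks with payoffs $0$ and $1$. Impose
$$z_{o'}=z_o+1,\qquad z_o\le z_i\le z_o+1\quad(i=1,\dots,n),\qquad z_o\le z_1-r.$$
For each vertex $i$, with successors $j$ and $j'$, add the following constraints.

- At a max vertex: $z_i\le\max\{z_j,z_{j'}\}$.
- At a min vertex: $z_i\le z_j$ and $z_i\le z_{j'}$.
- At an average vertex: write $x_0=z_j$ and $y_0=z_{j'}$, and introduce new variables $x_l,y_l$ for $l=1,\dots,k$. Impose (3.4) with $\le$ in place of both equalities, together with $z_i\le\max\{x_k,y_k\}$.

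An equality, or an upper bound by a minimum, splits into two inequalities of the form (2.1). Scaling all variables and constants by $q2^{k+1}$ makes the weights integral. We obtain a max-atom system with $O(nk)$ variables and inequalities, whose weights have polynomial length. We show, in the unscaled variables, that it is solvable exactly when $\mathrm{val}_1\ge r$.

If $\mathrm{val}_1\ge r$, take $z=\mathrm{val}$, $z_o=0$ and $z_{o'}=1$, and define the auxiliary variables by (3.4). The lower bound in Lemma 3.6 gives the constraints at average vertices. The other constraints are immediate.

Conversely, take a solution and subtract $z_o$ from all variables. The sinks now carry their payoffs, and $z\in[0,1]^n$. The right sides of (3.4) are nondecreasing in both arguments. By induction, each auxiliary variable is therefore at most the value that (3.4) would give it. The upper bound in Lemma 3.6 yields $z\le T(z)+2^{-k}\mathbf 1$. By (3.6),
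$$r\le z_1\le\mathrm{val}_1+n2^{n-k}<\mathrm{val}_1+\frac1{q4^n}.$$
Now (3.5) shows that $\mathrm{val}_1\ge r$. $\square$

**Lemma 3.8** (see [2, 19]). *There is a polynomial-time many-one reduction from MPG to SucLP.*

*Proof.* We include the short argument. Consider a max-atom system with $n$ variables and at most $d$ terms in each maximum. Let $t$ be the least power of two exceeding $d^n$. Require $X_i\ge1$ for all $i$, and replace each inequality (2.1) by
$$X_i\le\sum_h t^{w_h}X_{j_h}.$$
After clearing denominators, the coefficients are signed sums of powers of two with exponents of polynomial length. Repeated squaring gives them a straight-line program of polynomial length.

A solution $z$ of the max-atom system can be shifted so that $z\ge0$. Then $X_i=t^{z_i}$ solves the linear system.

Conversely, given $X$, put $z_i=\log_tX_i$. Each inequality (2.1) has a term with $z_i\le w_h+z_{j_h}+\log_td$. Select one such term and draw an edge $i\to j_h$ of weight $w_h$. Since $\log_td<1/n$, every simple cycle has weight greater than $-1$, and hence at least $0$. So the selected difference constraints $z'_i\le w_h+z'_{j_h}$ have a solution $z'$, which solves the max-atom system. $\square$

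It remains to analyse Algorithm 2.5. We use the following case of effective quantifier elimination.

**Lemma 3.9** (see [6, Theorem 14.16]). *Let $E\subset\mathbb R$ be defined by an existential formula with $\nu$ quantified real variables, whose polynomials have degree at most three and integer coefficients of at most $\sigma$ bits. Then $E$ is defined by a quantifier-free formula whose polynomials have integer coefficients of at most $\sigma2^{O(\nu)}$ bits.*

**Lemma 3.10.** *Let $(G,C)$ be a quadratic instance, $f$ a strongly convex rational quadratic polynomial, and $\delta>0$ rational. Let $x^f$ minimize $f$ on $\mathrm{Sol}(G,C)$. One can compute in polynomial time a quadratic instance in variables $(x,u,\mu)$, all of whose solutions satisfy $\|x-x^f\|\le\delta$.*

*Proof.* After multiplying $f$ by a positive rational and adding a constant, we may assume that $\frac14\le f\le\frac12$ on $C$. For $t>0$ let $x(t)$ be the unique point of $\mathrm{Sol}(G+t\nabla f,C)$.

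For $y\in\mathrm{Sol}(G,C)$, monotonicity gives $\langle G(x(t)),y-x(t)\rangle\le0$, and therefore $\langle\nabla f(x(t)),y-x(t)\rangle\ge0$. Every cluster point of $x(t)$ as $t\to0$ lies in $\mathrm{Sol}(G,C)$ and satisfies the last inequality. Since $C$ is compact, $x(t)\to x^f$.

Consider the set
$$E=\{t>0\mid\exists\,t'\in(0,t):\ \|x(t)-x(t')\|^2>\delta^2\}.$$
A point $x\in C$ belongs to $\mathrm{Sol}(H,C)$ exactly when $x_iH_i(x)\le0\le(1-x_i)H_i(x)$ for all $i$. So Lemma 3.9 applies to $E$ with $\nu=2N+1$.

If $E$ is nonempty, then $\inf E>0$, because $x(t)$ converges. As a boundary point of $E$, this infimum is a root of a nonzero polynomial in the quantifier-free formula. A nonzero root of an integer polynomial with coefficients bounded by $\Lambda$ has modulus at least $1/(1+\Lambda)$. Hence there is an integer $e\ge1$, given by a fixed polynomial in the input length, such that $E$ has no point below $2^{-2^e}$. Letting $t'\to0$, we obtain
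$$\|x(t)-x^f\|\le\delta\qquad\text{for }0<t<2^{-2^e}.\tag{3.7}$$

Put $\ell=e+2$ and $M=2^\ell$. On $X=C\times[0,1]^{\ell+1}$ take
$$G_0(x,u)=(G(x),0,\dots,0,1),$$
and write $\pi(f(x),u)=\sum_i\varphi_i(x,u)_+$ according to (2.3). The $\varphi_i$ are convex and of degree at most two, so (2.2) is a quadratic instance of polynomial length.

Let $(\bar x,\bar u,\bar\mu)$ solve it. By Lemma 3.1, $(\bar x,\bar u)$ minimizes $\langle G(\bar x),x\rangle+u_\ell+\pi(f(x),u)$ on $X$. By Lemma 3.2, $\bar x$ minimizes $\langle G(\bar x),x\rangle+f(x)^M$ on $C$. The first-order condition says that $\bar x=x(t)$, where
$$0<t=Mf(\bar x)^{M-1}\le2^{\ell+1-M}<2^{-2^e}.$$
The assertion follows from (3.7). $\square$

**Theorem 3.11.** *Fix a rational $\theta\in(0,1/2)$. With an oracle for $\mathrm{NEAR}_\theta$, Algorithm 2.5 solves BIL in time polynomial in the input length, $L_1/\beta$ and $\log(1/\epsilon)$. The problems $\mathrm{NEAR}_\theta$ and BIL are polynomial-time equivalent.*

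*Proof.* Write $S=\mathrm{Sol}(G,C)$. Consider one call in Step 2, and put $h=Pr_S(a)$. The lower solution set there is $S\times[0,1]$, and $f$ is strongly convex. Let $(x^f,s^f)$ minimize $f$ on this set. The projection inequality and $|h_i-\rho|\le1$ give
$$\|h-a\|^2+\|x^f-h\|^2\le\|x^f-a\|^2\le f(x^f,s^f)\le f(h,0)\le\|h-a\|^2+\eta^2.$$
Thus $\|x^f-h\|\le\eta$. Also, $s^f$ is the point of $[0,1]$ nearest to $(x_i^f-\rho)/\eta$. Hence
$$h_i\le\rho-\eta\ \Longrightarrow\ s^f=0,\qquad h_i\ge\rho+2\eta\ \Longrightarrow\ s^f=1.$$

By Lemma 3.10, the coordinate $s$ of the answer satisfies $|s-s^f|\le\theta+\delta<1/2$. So $s\ge1/2$ implies $h_i>\rho-\eta$, and $s<1/2$ implies $h_i<\rho+2\eta$. The bisection therefore preserves $\alpha-\eta\le h_i\le\alpha'+2\eta$, and it ends with $|\alpha-h_i|\le3\eta$. Consequently $x^{k+1}\in C$ and
$$\|x^{k+1}-Pr_S(x^k-\lambda F(x^k))\|\le3N\eta.$$

The mapping $x\mapsto Pr_S(x-\lambda F(x))$ fixes $x^*$. By $(A_1)$ and $(A_2)$, its Lipschitz constant on $C$ is at most
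$$\sqrt{1-2\lambda\beta+\lambda^2L_1^2}=\sqrt{1-\kappa^{-2}}\le1-\frac1{2\kappa^2}.$$
Since $\|x^0-x^*\|\le N$, it follows that
$$\|x^J-x^*\|\le N\exp\Big(-\frac J{2\kappa^2}\Big)+6\kappa^2N\eta\le\epsilon.$$

There are $O(JN\log(1/\eta))$ calls. The coordinates of every iterate are dyadic numbers with $O(\log(1/\eta))$ bits, so each call is prepared in polynomial time.

Conversely, BIL with $F(x)=x$, $\beta=L_1=1$ and $\epsilon=\theta$ solves $\mathrm{NEAR}_\theta$. $\square$

We end with two consequences of these theorems.

**Corollary 3.12.** *Fix $\theta\in(0,1/2)$ and measure distance in the maximum norm. Suppose that one of the following tasks can be performed in polynomial time.*

(i) *Given a quadratic instance, find a point within $\theta$ of the solution of (BVI) for $F(x)=x$, or for any other $F$ satisfying $(A_1)$ and $(A_2)$.*

(ii) *Given a quadratic instance and a rational point $a$, find a point within $\theta$ of $Pr_{\mathrm{Sol}(G,C)}(a)$, as the inner loop of [5] requires.*

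(iii) *Given a rational convex quadratically constrained program with a compact feasible set and a Slater point, find a point within $\theta$ of its optimal set.*

*Then SucLP, PosSLP, MPG and SSG are all solvable in polynomial time.*

*Proof.* By Definition 2.2, Theorem 3.7 and Lemma 3.8, it suffices to solve SucLP. In (i) and (ii) the output is within $\theta$ of $\mathrm{Sol}(G,C)$, so Theorem 3.5 applies.

For (iii), take $\Phi$ and $X$ from the proof of that theorem. Replace each term $\varphi_i(z)_+$ by a variable $\sigma_i$ with $\varphi_i(z)\le\sigma_i$ and $0\le\sigma_i\le\Lambda$, where $\Lambda$ is a rational strict upper bound for all $|\varphi_i|$ on $X$. This program has a compact feasible set and a Slater point. Its optimal points project onto the minimizers of $\Phi$, so the coordinate $s$ again decides SucLP. $\square$

**Corollary 3.13.** *Computing the values of mean payoff games, of discounted payoff games and of simple stochastic games, with all numerical data in binary, are polynomial-time equivalent problems.*

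*Proof.* Zwick and Paterson [23] reduce the first problem to the second, and the second to the third. By [11] it suffices to treat stopping games. Their values have denominators at most $4^n$, so bisection and rational reconstruction recover them from polynomially many instances of SSG. By Theorem 3.7, each instance is decided by the values of one mean payoff game. $\square$
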